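# Sharp minimax hazard rate estimation for left truncated and right censored data beyond ellipsoids and quadratic loss

Claude

*Autonomous unpublished manuscript*

**Abstract** The exact minimax constant for estimating a hazard rate from left truncated and right censored (LTRC) data is known for quadratic loss, Sobolev ellipsoids, and independent truncation and censoring. We remove these three restrictions. The loss is the $r$th power of the $L_r$ norm on a fixed interval. The class is a shrinking neighborhood of a positive anchor hazard $h_0$, in which the $\alpha$th derivative of the perturbation is bounded in $L_p$. Here $\alpha\ge1$ is an integer, $1\le p\le\infty$ and $1\le r<(2\alpha+1)p$. The pair of truncating and censoring variables is independent of the lifetime and may have any joint law for which the at-risk probability $g_0$ is bounded away from zero. If $h_0^{(\alpha)}$ is in $L_p$ (continuous when $p=\infty$), the normalized minimax risk converges. The LTRC enters the limit only through $\int(h_0/g_0)^s$, where $s=\alpha r/(2\alpha+1-r/p)$. The numerical factor is given by a Gaussian variational formula, and it is Pinsker's constant when $p=r=2$. For each $r$, one data-driven estimator attains the limit for all these classes and LTRC mechanisms.

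**Keywords** Adaptation · Compound decision · Dependent truncation and censoring · $L_r$ risk · Sharp minimax · Survival analysis

## 1 Introduction

Let $X^*$ be a lifetime with density $f^{X^*}$ and survivor function $G^{X^*}$. We wish to estimate its hazard rate

$$h(x):=f^{X^*}(x)/G^{X^*}(x)\tag{1}$$

on a fixed interval from $n$ left truncated and right censored observations. As long as the probability of being at risk stays away from zero, the LTRC leaves rates of convergence unchanged. Its effect is seen only in the constant.

We first recall what is known about that constant. Efromovich (2016) found it for direct observations. The closest work is Efromovich and Chu (2018), cited below as EC. For the mean integrated squared error (MISE), a local Sobolev ellipsoid, and independent continuous truncating and censoring variables, EC obtained the exact constant and a data-driven estimator attaining it. For dependent truncation and censoring they obtained the rate and left the sharp lower bound as an open problem. Efromovich (2024) developed a sharp MISE theory for conditional hazards under right censoring. Results on rates and oracle inequalities include Huber and MacGibbon (2004) and Breuil and Kaakaï (2025).

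These sharp results descend from Pinsker (1980). They depend on the loss and the constraint both being quadratic, so that Gaussian priors and linear estimators form an asymptotic saddle point. This excludes absolute error, Lipschitz hazards, and hazards whose derivative is controlled only in $L_1$.

In other models, two kinds of exact results go beyond ellipsoids. Korostelev (1993) and Korostelev and Nussbaum (1999) treat the sup-norm loss. Donoho and Johnstone (1994, 1998) treat balls of Gaussian means and of wavelet coefficients, and Zhang (2005) attains the quadratic minimax risk over Besov bodies adaptively. Wavelet norms match norms of derivatives at best up to constant factors, so the sharp constants do not transfer. Minimax rates for an $L_p$ constraint on a derivative and an $L_r$ loss are classical (Nemirovski 1985; Lepski et al. 1997). For finite $r$ and $(p,r)\ne(2,2)$ we know of no result giving the sharp constant, even in Gaussian white noise.

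This paper develops the sharp theory for LTRC data in the range

$$\alpha\in\{1,2,\dots\},\qquad 1\le p\le\infty,\qquad 1\le r<(2\alpha+1)p .\tag{2}$$

The last inequality describes the familiar regular zone, in which the error is of order $n^{-\alpha/(2\alpha+1)}$. Theorem 1 gives a lower bound for any joint law of the truncating and censoring variables. Theorem 2 shows that a data-driven estimator attains it when the anchor is smooth and the at-risk probability is bounded below. The case $p=r=2$ answers the open problem of EC.

The model is described in Sect. 2, and the results are stated in Sect. 3. Section 4 gives examples. Section 5 contains the proofs.

## 2 The LTRC model

There is a hidden sequence of independent copies of $(T^*,X^*,Z^*)$, where $T^*$ is the truncating and $Z^*$ the censoring variable. A copy is recorded only if $T^*\le\min(X^*,Z^*)$, and then we see

$$(T,Y,\Delta):=(T^*,\min(X^*,Z^*),I(X^*\le Z^*)).$$

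Sampling ends with the $n$th record. Throughout, $X^*$ is independent of the pair $(T^*,Z^*)$. The law of this pair is fixed and arbitrary, subject to $c_h:=\mathbb P_h(T^*\le\min(X^*,Z^*))>0$.

By an affine change of time we take the interval of interest to be $[0,1]$, so lifetimes may start before $0$. The results hold on any interval $[a,a+b]$, with all norms and integrals taken over that interval.

Let $G_h$ be the survivor function with hazard $h$. The probability of being at risk is

$$g_h(x):=\mathbb P_h(T\le x\le Y)=c_h^{-1}\,\mathbb P(T^*\le x\le Z^*)\,G_h(x).\tag{3}$$

It equals $\mathbb P_h(T\le x)-\mathbb P_h(Y<x)$ and so has bounded variation. Also, $\mathbb P_h(Y\in dx,\Delta=1)=g_h(x)h(x)\,dx$.

If $\psi$ vanishes outside $[0,1]$, the likelihood ratio of one observation is

$$\frac{d\mathbb P_{h+\psi}}{d\mathbb P_h}=\frac{c_h}{c_{h+\psi}}\Big(1+\Delta\frac{\psi(Y)}{h(Y)}\Big)\exp\Big(-\int_{-\infty}^Y\psi\Big).\tag{4}$$

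Since $c_h=\mathbb E\{I(T^*\le Z^*)G_h(T^*)\}$, we have $|\ln(c_{h+\psi}/c_h)|\le\|\psi\|_1$. Hence $g_{h+\psi}$ and $g_h$ differ by a factor of at most $e^{2\|\psi\|_1}$.

## 3 Asymptotic theory

We use the local minimax setting of EC. Fix a locally integrable anchor hazard $h_0$ with $\inf_{[0,1]}h_0>0$, and a number $Q>0$. Define

$$\mathcal S_n:=\big\{h_0+qI_{[0,1]}:\ q\in W_p^\alpha[0,1],\ \|q^{(\alpha)}\|_p\le Q,\ \|q\|_\infty<1/\ln n\big\}.\tag{5}$$

Let $\mathcal S_n^\circ$ be the subclass in which $\int q=0$ and $q$ vanishes within distance $(3\ln\ln n)^{-2}$ of the endpoints. For $p=2$, both classes studied by EC lie between $\mathcal S_n^\circ$ and $\mathcal S_n$, with their $Q$ equal to our $Q^2$. As in EC, a *dealer* knows the class and the law of $(T^*,Z^*)$.

Put $g_0:=g_{h_0}$, $v:=h_0/g_0$ and

$$\kappa:=\frac r{2\alpha+1},\quad \theta:=\frac\kappa p<1,\quad s:=\frac{\alpha\kappa}{1-\theta}=\frac{\alpha r}{2\alpha+1-r/p},\quad d:=\Big(\int_0^1v^s\Big)^{1/s}.\tag{6}$$

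We call $d$ the coefficient of difficulty.

### 3.1 Sharp lower bound

The numerical factor in the bound comes from the white noise experiment

$$d\mathcal Y(t)=f(t)\,dt+dW(t),\qquad 0\le t\le L.\tag{7}$$

For a prior $\nu$ of $f$, let $B(\nu):=\inf_{\hat f}\mathbb E\int_0^L|\hat f-f|^r$ be the Bayes risk. For a random function $U$ on $[0,L]$, put $[U]:=(L^{-1}\mathbb E\int_0^L|U|^p)^{1/p}$, understood as the essential supremum if $p=\infty$. Set

$$\beta(L,u):=L^{-1}\sup\big\{B(\nu):\ \nu\text{ finitely supported in }W_p^\alpha[0,L],\ [f^{(\alpha)}]\le u\big\}.\tag{8}$$

Let $\gamma$ be standard normal, and write Pinsker's constant as

$$P_\alpha:=(2\alpha+1)^{1/(2\alpha+1)}\Big[\frac{\alpha}{\pi(\alpha+1)}\Big]^{2\alpha/(2\alpha+1)}.$$

**Proposition 1** *Under (2), the limit $P=P(\alpha,p,r):=\lim_{L\to\infty}\beta(L,1)$ exists, equals $\inf_L\beta(L,1)$, and lies in $(0,\infty)$. Moreover,*

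$$P\ge P_\alpha^{r/2}\,\frac{\mathbb E|\gamma|^r}{(\mathbb E|\gamma|^p)^{\theta}}\quad\text{if }p<\infty,\qquad P\le P_\alpha^{r/2}\quad\text{if }r\le2\le p.\tag{9}$$

*In particular, $P(\alpha,2,2)=P_\alpha$.*

**Theorem 1** *Let (2) hold. For any law of $(T^*,Z^*)$ and any anchor as above,*

$$\liminf_{n\to\infty}\ n^{\alpha\kappa}\inf_{\check h}\sup_{h\in\mathcal S_n^\circ}\mathbb E_h\int_0^1|\check h-h|^r\ \ge\ P(\alpha,p,r)\,Q^\kappa d^{\alpha\kappa},\tag{10}$$

*where the infimum is over all dealer estimators. The value $d=\infty$ is allowed.*

Three comments are in order.

(i) For $p=r=2$ we have $s=1$. Then (10) is the lower bound of Theorems 1 and 2 of EC, without independence or continuity of $T^*$ and $Z^*$.

(ii) The dependence on $Q$, the anchor and the LTRC is explicit. We do not have a closed form for $P$ when $(p,r)\neq(2,2)$. For the absolute error over the Sobolev ellipsoid, (9) places $P$ between $0.79P_\alpha^{1/2}$ and $P_\alpha^{1/2}$.

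(iii) Imposing the constraint on average, as in (8), is the minimax Bayes device of Pinsker (1980) and Donoho and Johnstone (1998). Dividing the constraint among subintervals goes back to Golubev and Nussbaum (1990). The new difficulty is that a least favorable prior is unknown, and its copies on neighboring intervals need not fit together smoothly. Lemma 3 joins them at an asymptotically negligible cost.

### 3.2 Sharp minimax data-driven estimation

The estimator cuts $[0,1]$ into many short cells and learns a nearly Bayes rule for the empirical distribution of the pieces of $h$ on these cells. This is the compound decision principle of Robbins (1951). It was used for wavelet coefficients by Zhang (2005), and for denoising sequences by Weissman et al. (2005) and Sivaramakrishnan and Weissman (2008).

We need a finite dictionary of rules. Fix integers $k\ge1$ and $L\ge2$. Let $\Pi$ be the orthogonal projection of $L_2[0,L]$ onto the polynomials of degree less than $k$. Put

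$$\ell(f):=L^{-1}\int_0^L\min(|f|,L)^r,\qquad \mathcal K:=\Big\{f\in W_1^k[0,L]:\ \Pi f=0,\ L^{-1}\int_0^L|f^{(k)}|\le L^{r+1}\Big\}.$$

For a finite-dimensional space $V\subset L_2[0,L]$, let $\Pi_V$ be the orthogonal projection onto $V$, and let $\gamma_V$ be a standard normal vector in $V$. For a map $\phi:V\to L_2[0,L]$ and $z\in V$, put $\varrho_\phi(z):=\mathbb E\,\ell(\phi(z+\gamma_V)-z)$.

**Lemma 1** *There are a finite-dimensional space $V$ of polynomials, a finite set $\Phi$ of bounded Lipschitz maps $V\to L_2[0,L]$, and bounded Lipschitz functions $\Psi_\phi:V\to\mathbb R$, $\phi\in\Phi$, depending only on $(k,L,r)$, such that:*

*(a) $|\ell(f_1-f)-\ell(f_1-\Pi_Vf)|\le1/L$ for all $f\in\mathcal K$ and $f_1\in L_2[0,L]$;*

*(b) $\min_{\phi\in\Phi}\int\varrho_\phi(\Pi_Vf)\,\nu(df)\le (B(\nu)+3)/L$ for every finitely supported prior $\nu$ on $\mathcal K$;*

*(c) $|\mathbb E\Psi_\phi(z+\gamma_V)-\varrho_\phi(z)|\le1/L$ for all $z\in V$ and $\phi\in\Phi$.*

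Fix these objects and an orthonormal basis of $V$. Let $\Gamma(k,L)\ge L$ be a common bound for $\dim V$, for $|\Phi|$, for the sup-norms of the basis functions, and for the suprema and Lipschitz constants of $\ell$, $\phi$ and $\Psi_\phi$.

The estimator is built in four steps. A quantity that is undefined is set to zero.

*Step 1: thinning.* Put $n_1:=\lfloor n/\ln n\rfloor$ and

$$\tilde g(x):=\frac1{n_1}\sum_{l\le n_1}I(T_l\le x\le Y_l),\quad \eta(x):=\sum_{l>n_1}I(T_l\le x\le Y_l),\quad m(x):=\Big(1-\frac2{\ln n}\Big)n\tilde g(x).$$

Independently keep each uncensored $Y_l\in[0,1]$, $l>n_1$, with probability $\min(1,m(Y_l)/\eta(Y_l))$. Let $N$ be the counting measure of the kept points. Divide $[0,1]$ into $K:=\lceil\ln n\rceil$ equal blocks $I_i$ and put

$$\sigma_i^2:=Kn_1^{-1}\sum_{l\le n_1}\Delta_lI(Y_l\in I_i)\,\tilde g^{-2}(Y_l).$$

Steps 2 and 3 are carried out for each trial smoothness $k=1,\dots,n$.

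*Step 2: a preliminary estimate.* Let $L=L_k$ be the largest integer with $\Gamma(k,L)\le\ln\ln n$. For fixed $k$ it tends to infinity with $n$. Let $\delta=\delta_k$ be the largest number not exceeding $n^{-1/(2k+1)}$ for which $1/\delta$ is a multiple of $KL$. Put $F(t):=\delta^{-k}h(\delta t)$ on $[0,1/\delta]$. We estimate $\int\varphi F$ by

$$\delta^{-k-1}\int\varphi(x/\delta)\,m^{-1}(x)\,N(dx).\tag{11}$$

Projections of $F$ are estimated by applying (11) to an orthonormal basis.

Let $\Pi_j$ project onto the piecewise polynomials of degree less than $k$ on dyadic intervals of length $2^{-j}$, and let $\hat F_j$ be the estimate of $\Pi_jF$. With $J:=\lfloor\log_2\delta^{-2k}\rfloor$ and $S(y,t):=\operatorname{sign}(y)(|y|-t)_+$, define pointwise

$$\check F:=\hat F_0+\sum_{j=1}^JS(\hat F_j-\hat F_{j-1},\,j^22^{j/2}).\tag{12}$$

Thresholds growing with the level follow an idea of Delyon and Juditsky (1996).

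*Step 3: learning the local rule.* Divide $[0,1/\delta]$ into cells of length $L$, each identified with $[0,L]$. For a cell $c$ in the rescaled block $I_i/\delta$, let $y_c$ be the estimate of $\Pi_VF/\sigma_i$ on that cell. Let $\phi_i\in\Phi$ minimize the sum of $\Psi_\phi(y_c)$ over the cells of the block.

On the cell $c$, let $\tilde F$ be the estimate of $\Pi F$ plus $\sigma_i\phi_i(y_c)$. Let $\bar F(t)$ be the point of $[\check F(t)-\sigma_iL/2,\ \check F(t)+\sigma_iL/2]$ nearest to $\tilde F(t)$. Put $\hat h_k(x):=\delta^k\bar F(x/\delta)$.

*Step 4: choosing the smoothness.* We use a comparison in the spirit of Lepski (1991). Put $\rho_k:=\delta_k^k/\ln L_k$ and $\tilde h_n:=\hat h_n$. For $k=n-1,\dots,1$, let

$$\tilde h_k:=\begin{cases}\tilde h_{k+1}&\text{if }\|\tilde h_{k+1}-\hat h_k\|_r\le2\rho_k,\\ \hat h_k&\text{otherwise.}\end{cases}$$

Truncate the values of $\tilde h_1$ to $[0,n]$ and average over the randomization in Step 1. The result is the estimator $\hat h$. It depends only on the sample and on $r$.

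**Theorem 2** *Let (2) hold and let $\inf_{[0,1]}g_0>0$. Assume that the anchor belongs to $W_p^\alpha[0,1]$, with $h_0^{(\alpha)}$ continuous if $p=\infty$. Then*

$$\sup_{h\in\mathcal S_n}\mathbb E_h\int_0^1|\hat h-h|^r= P(\alpha,p,r)\,Q^\kappa\,(d/n)^{\alpha\kappa}\,(1+o(1)).\tag{13}$$

*The right side is also the dealer's minimax risk over any class between $\mathcal S_n^\circ$ and $\mathcal S_n$.*

Thus knowledge of $\alpha$, $p$, $Q$, $h_0$ and the LTRC mechanism gives no first-order gain. The condition on $g_0$ is condition (25) of EC. For $p=2$ the condition on the anchor is weaker than their condition (23). The estimator serves to prove attainability, and we make no claim about its performance in small samples.

## 4 Analysis of examples

The exponent $s$ shows how much the poorly observed part of the interval matters.

| Loss | Constraint on $q^{(\alpha)}$ | $s$ |
|---|---|---|
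| $r=2$ | $p=2$ | $1$ |
| $r=2$ | $p=\infty$ | $2\alpha/(2\alpha+1)$ |
| $r=2$ | $p=1$ | $2\alpha/(2\alpha-1)$ |
| $r=1$ | $p=2$ | $2\alpha/(4\alpha+1)$ |
| any $r$ | $p=r$ | $r/2$ |

For instance, take the MISE and $\alpha=1$. A study design should be judged by $\int v^{2/3}$ for Lipschitz perturbations, by $\int v$ for the ellipsoid, and by $\int v^2$ when $\int|q'|$ is bounded.

If $r=2$ and $g_0$ has a single zero, of order $\lambda$, then for a bounded anchor $d$ is finite exactly when $\lambda<1+(1/2-1/p)/\alpha$. This agrees with the boundary at which Antoniadis et al. (2014) found that regression rates change.

Next consider a cohort with a fixed length of follow-up, $Z^*=T^*+R$, which the sharp theory of EC does not cover. In the original time scale, let $T^*$ be uniform on $[0,t_0]$, let $h_0\equiv\mu$, and let $[a,a+b]\subset[R,t_0]$. Then (3) gives $v(x)=(1-e^{-\mu t_0})e^{\mu x}/R$, and

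$$d=\frac{(1-e^{-\mu t_0})\,e^{\mu a}}{R}\Big(\frac{e^{s\mu b}-1}{s\mu}\Big)^{1/s}.$$

## 5 Proofs

Generic positive constants are denoted by $C$. We use two consequences of Taylor's formula. If $\Pi$ projects onto the polynomials of degree less than $k$ on an interval of length $l$, then

$$\|U-\Pi U\|_p\le Cl^k\|U^{(k)}\|_p,\qquad\text{and for } l=1,\quad \max_{j<k}\|U^{(j)}\|_\infty\le C\big(\|\Pi U\|_2+\|U^{(k)}\|_1\big).\tag{14}$$

**Lemma 2** *Let $1\le r'<(2k+1)p$, and let $f\in W_p^k[0,1]$ satisfy $\|f\|_\infty\le C2^{J/2}$. Suppose that $\hat f_j=\Pi_jf+\xi_j$ for $0\le j\le J$, where $\mathbb P(|\xi_j(t)|>2^{j/2}z)\le Ce^{-z/C}$ for all $t$ and $z>0$. Define $\check f$ as in (12). Then, with $C'$ independent of $f$ and $J$,*

$$\mathbb E\|\check f-f\|_{r'}^{r'}\le C'\big(1+\|f^{(k)}\|_p^{\min(p,r')}\big).$$

*Proof* If $|\xi|\le t$, then $S(x+\xi,t)$ lies between $0$ and $x$ and is within $2t$ of $x$. Since $S(\cdot,t)$ is 1-Lipschitz, for every $\xi$

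$$|S(x+\xi,t)-x|\le\min(|x|,2t)+(|\xi|-t)_+.$$

Apply this with $x=D_j:=\Pi_jf-\Pi_{j-1}f$, $\xi=\xi_j-\xi_{j-1}$ and $t=t_j:=j^22^{j/2}$. The $L_{r'}(\mathbb P)$ norm of the last term is at most $C2^{j/2}e^{-j^2/C}$, which is summable. The norm of $\xi_0$ is bounded.

Put $\lambda:=\min(1,p/r')$, so that $\lambda>1/(2k+1)$ and $\lambda r'\le p$. By (14),

$$\|\min(|D_j|,2t_j)\|_{r'}\le(2t_j)^{1-\lambda}\|D_j\|_p^\lambda\le Cj^2\,2^{j(1-\lambda)/2-jk\lambda}\|f^{(k)}\|_p^\lambda .$$

This is also summable. The remainder $f-\Pi_Jf$ is bounded by $C2^{J/2}$, so it obeys the same estimate with $j=J$. Minkowski's inequality completes the proof. □

*Proof of Proposition 1* The substitution $f(t)=\lambda^{1/2}f_1(\lambda t)$ preserves the noise level in (7). It multiplies $[f^{(\alpha)}]$ by $\lambda^{\alpha+1/2}$ and the loss per unit length by $\lambda^{r/2}$. Hence

$$\beta(L,u)=u^\kappa\beta(Lu^{2/(2\alpha+1)},1).\tag{15}$$

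Since $\beta$ is nondecreasing in $u$, the function $L^{r/2}\beta(L,1)$ is nondecreasing in $L$.

Take an integer $j$ and a prior admissible for $\beta(jL,1)$. The equal mixture of its restrictions to the $j$ consecutive intervals of length $L$ is admissible for $\beta(L,1)$. Using the Bayes rule of the mixture on each interval gives $\beta(jL,1)\le\beta(L,1)$. With $j=\lceil L'/L\rceil$ we obtain $\beta(L',1)\le(jL/L')^{r/2}\beta(L,1)$. Thus the limit exists and equals the infimum.

Lemma 2, with $r'=r$ and $J$ large, gives $\beta(1,1)<\infty$. To see that $P>0$, put a fixed smooth bump with an independent random sign on each unit interval.

The bounds (9) use the calculation of Pinsker (1980); see also Nussbaum (1985). Let $\omega^{2\alpha+1}:=\pi(\alpha+1)(2\alpha+1)/\alpha$. Give the orthonormal sines and cosines with frequencies $t=2\pi j/L$, $j\ge1$, independent centered normal coefficients with variances $((\omega/t)^\alpha-1)_+$. At each point, $f^{(\alpha)}$ is normal and the posterior law of $f$ is normal. Their variances do not depend on the point, and they converge respectively to

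$$\frac1\pi\int_0^\omega t^{2\alpha}\big((\omega/t)^\alpha-1\big)dt=1,\qquad \frac1\pi\int_0^\omega\big(1-(t/\omega)^\alpha\big)dt=P_\alpha .$$

So the Bayes risk per unit length tends to $P_\alpha^{r/2}\mathbb E|\gamma|^r$.

Replace $f$ by its conditional expectations given increasing finite partitions that generate its $\sigma$-field. This does not increase $[f^{(\alpha)}]$. The total variation distance in (7) is at most the $L_2$ distance of the signals, so the Bayes risks converge for the loss $\int\min(|\hat f-f|,A)^r$. For this loss the posterior mean is still optimal under the Gaussian prior. Letting $A\to\infty$ and using (15) gives the first bound in (9).

For the second bound, let $\lambda_j$ be the eigenvalues of the form $\int_0^L(f^{(\alpha)})^2$ on $W_2^\alpha[0,L]$. Periodic functions have codimension $\alpha$, so the min-max principle gives $\lambda_j^{1/(2\alpha)}=\pi(j+O(1))/L$. Shrink the observed coefficients in the eigenbasis by $(1-\lambda_j^{1/2}/\omega^\alpha)_+$. For $p=r=2$ the risk per unit length is at most

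$$\omega^{-2\alpha}+\frac1\pi\int_0^\omega\big(1-(t/\omega)^\alpha\big)^2dt+o(1)=P_\alpha+o(1).$$

Jensen's inequality gives the bound for $r\le2\le p$. □

The next lemma splits a nearly least favorable signal into a background, which may be revealed, and a part that vanishes near the endpoints.

**Lemma 3** *For every $\varepsilon>0$ there are $L$ and a random pair $(w,f)\in L_p[0,L]\times W_p^\alpha[0,L]$ with finitely many values and a symmetric law, such that $f$ vanishes near $0$ and $L$, and*

$$[w+f^{(\alpha)}]\le1,\qquad \mathbb EB(\nu_w)\ge(P-\varepsilon)L.$$

*Here $\nu_w$ is the conditional law of $f$ given $w$.*

*Proof* Fix a small $\tau>0$. Let $L$ be a large integer and put $M:=L^{1/2}$. By Proposition 1 there is a finitely supported prior $\nu$ such that $F\sim\nu$ satisfies $[F^{(\alpha)}]\le1$, and $B(\nu)\ge(P-\tau)L$. Consider two observations with independent noises,

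$$d\mathcal Y_1=\tau^{1/2}F\,dt+dW_1,\qquad d\mathcal Y_2=(1-\tau)^{1/2}F\,dt+dW_2.$$

The process $\tau^{1/2}\mathcal Y_1+(1-\tau)^{1/2}\mathcal Y_2$ is sufficient and has the form (7). Hence the Bayes risk based on both observations is $B(\nu)$.

Draw $F_1$ from the posterior law of $F$ given $\mathcal Y_1$, using independent randomization. Choose a smooth $\chi$ with $0\le\chi\le1$ that vanishes near the endpoints, equals $1$ on $[M,L-M]$, and has $|\chi^{(j)}|\le C/M$ for $1\le j\le\alpha$. Put

$$U:=F-F_1,\qquad w:=(1-\tau)^{1/2}F_1^{(\alpha)},\qquad f:=(1-\tau)^{1/2}\chi U.$$

*The Bayes risk.* With a further independent Wiener process $W_3$, form

$$\chi\,\big(d\mathcal Y_2-(1-\tau)^{1/2}F_1\,dt\big)+(1-\chi^2)^{1/2}dW_3 .$$

This is an observation (7) of $f$ whose noise is independent of $(w,f)$. Any rule $\hat f$ based on it and on $w$ yields the estimator $F_1+(1-\tau)^{-1/2}\hat f$ of $F$ on $[M,L-M]$. On the two end intervals use the Bayes rules for the restrictions of $\nu$. It follows that

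$$(P-\tau)L\le(1-\tau)^{-r/2}\,\mathbb EB(\nu_w)+2M\beta\big(M,(L/M)^{1/p}\big).\tag{16}$$

By (15), the last term is $O(M(L/M)^\theta)$. This is $o(L)$ because $\theta<1$.

*The constraint.* Leibniz's formula gives

$$w+f^{(\alpha)}=(1-\tau)^{1/2}\big(\chi F^{(\alpha)}+(1-\chi)F_1^{(\alpha)}+\mathcal R\big),\qquad |\mathcal R|\le CM^{-1}\max_{j<\alpha}|U^{(j)}|.$$

The functions $F$ and $F_1$ have the same law, so convexity gives $[\chi F^{(\alpha)}+(1-\chi)F_1^{(\alpha)}]\le1$.

The pairs $(F,\mathcal Y_1)$ and $(F_1,\mathcal Y_1)$ also have the same law. Hence $dW_1':=d\mathcal Y_1-\tau^{1/2}F_1\,dt$ defines a standard Wiener process, and $\tau^{1/2}U\,dt=dW_1'-dW_1$. On each unit interval, $\tau^{1/2}\|\Pi U\|_2$ is therefore at most the sum of the norms of two standard normal vectors in $\mathbb R^\alpha$. For $p<\infty$, (14) now gives $[\mathcal R]=O(1/M)$. Thus $[w+f^{(\alpha)}]\le1$ for large $L$.

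For $p=\infty$, let $\mathcal B$ be the event that $\|\Pi U\|_2>M^{1/2}$ on one of the $L$ unit intervals. Its probability is at most $CLe^{-\tau M/C}$. Off $\mathcal B$ we have $|\mathcal R|\le CM^{-1/2}$ and $|f|\le CM^{1/2}$. Replace $f$ by zero on $\mathcal B$. Then the constraint holds for large $L$.

A Bayes rule for this modified pair may be taken bounded by $CM^{1/2}$. Applying it to the original pair shows that the modification reduces $\mathbb EB(\nu_w)$ by at most $\mathbb E\{I_{\mathcal B}\int_0^L(CM^{1/2}+|U|)^r\}$. This is $o(1)$ by (14) and the Cauchy–Schwarz inequality.

Choose $\tau$ small and then $L$ large in (16). Finally, multiply the pair by an independent random sign. This cannot reduce $\mathbb EB(\nu_w)$, since revealing the sign restores the original problem. □

*Proof of Theorem 1* Fix a small $\varepsilon>0$ and the pair from Lemma 3.

*The prior.* Let $\underline v$ be a step function with positive values $v_i$ on finitely many disjoint closed intervals $H_i\subset(0,1)$, and zero elsewhere. Put

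$$u_i:=(1-\varepsilon)Q\Big(v_i^s\Big/\!\int\underline v^s\Big)^{1/p},\qquad \delta_i:=\Big(\frac{v_i}{nu_i^2}\Big)^{1/(2\alpha+1)},\qquad A_i:=u_i\delta_i^\alpha .$$

The step function with values $u_i$ has $L_p$ norm $(1-\varepsilon)Q$. Since $s\theta+\alpha\kappa=s$,

$$nA_i^2\delta_i=v_i,\qquad n^{\alpha\kappa}A_i^r=u_i^\kappa v_i^{\alpha\kappa}=\big((1-\varepsilon)Q\big)^\kappa\,v_i^s\Big(\int\underline v^s\Big)^{-\theta}.\tag{17}$$

In this proof $\delta:=n^{-1/(2\alpha+1)}$, which is the order of every $\delta_i$.

Fill $H_i$ with as many consecutive cells $[x_c,x_c+L\delta_i]$ as possible. Attach independent copies $(w_c,f_c)$ of the pair to the cells, extended by zero outside $[0,L]$. Let $q_0$ be the $\alpha$-fold integral from $0$ of $\sum_cu_iw_c((x-x_c)/\delta_i)$, where $i$ is the index of the interval containing $c$. Fix $\zeta,\zeta_1\in C_c^\infty(0,1)$ with $\zeta=1$ on $\bigcup H_i$ and $\int\zeta_1=1$. Define

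$$q_1:=\zeta q_0+\sum_cA_if_c\Big(\frac{\cdot-x_c}{\delta_i}\Big),\qquad q:=q_1-\zeta_1\int q_1,\qquad h:=h_0+q.$$

Up to an error $O(\delta)$, the function $q_0^{(\alpha-1)}$ is a partial sum of $O(1/\delta)$ independent centered terms of size $O(\delta)$. By Kolmogorov's inequality, the event $\mathcal E:=\{\|q_0^{(\alpha-1)}\|_\infty\le\delta^{1/4}\}$ has probability tending to one. It depends only on the $w_c$. On $\mathcal E$ we have $\|q\|_\infty=O(\delta^{1/4})$ and, uniformly in $x$,

$$q^{(\alpha)}(x)=\sum_cu_i\,(w_c+f_c^{(\alpha)})\Big(\frac{x-x_c}{\delta_i}\Big)+O(\delta^{1/4}).$$

For $p<\infty$, Hoeffding's inequality gives $\mathbb P(\mathcal E,\ h\notin\mathcal S_n^\circ)\le e^{-1/(C\delta)}$ for large $n$. For $p=\infty$ this probability is eventually zero.

We may restrict attention to estimators with $|\check h-h_0|\le1$. Up to an exponentially small error, the minimax risk is then at least $\inf_{\check h}\mathbb E\{I_{\mathcal E}\|\check h-h\|_r^r\}$.

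*One cell.* To bound the loss on a cell $c$ from below, reveal all the $w_{c'}$ and all the $f_{c'}$ with $c'\ne c$. Then $h=h_*+\psi_f$, where $h_*$ is known, $f\sim\nu_{w_c}$, and

$$\psi_f:=A_if\Big(\frac{\cdot-x_c}{\delta_i}\Big)-\zeta_1A_i\delta_i\int_0^Lf.$$

On $\mathcal E$ we have $\|h_*-h_0\|_\infty\to0$. Also $\|\psi_f\|_\infty\to0$ and $n\|\psi_f\|_1^2=O(\delta)$. By (4), the likelihood ratio of one observation with respect to $h_*$ is $1+\Lambda_f$, where

$$\Lambda_f=\Delta\psi_f(Y)/h_*(Y)+O(\|\psi_f\|_1),\qquad \mathbb E_{h_*}\Lambda_f=0 .$$

Let $x$ be an interior point of $H_i$ that is a Lebesgue point of the bounded function $1/v$. Let $c$ be the cell containing $x$. For any two possible values $f,\bar f$, (17) gives

$$n\mathbb E_{h_*}\Lambda_f\Lambda_{\bar f}=n\int\psi_f\psi_{\bar f}\,\frac{g_{h_*}}{h_*}+o(1)\to\frac{v_i}{v(x)}\int_0^Lf\bar f .$$

The variables $\Lambda_f$ tend to zero uniformly. Expand $\ln(1+\Lambda_f)$ and apply the Lindeberg theorem and the law of large numbers. The finite vector $(\mathcal L_f)$ of sample likelihood ratios converges in law to that of (7) with noise variance $v(x)/v_i$. Infinite variance here means an uninformative experiment.

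The conditional Bayes risk for estimating $f$ equals

$$\mathbb E_{h_*}\inf_{f_1}\sum_f\nu_{w_c}(f)\,\mathcal L_f\int_0^L|f_1-f|^r.$$

The infimum is a finite, nonnegative and concave function of $(\mathcal L_f)$, hence continuous on the positive orthant. If $v(x)\ge v_i$, Fatou's lemma shows that this risk is at least $B(\nu_{w_c})-o(1)$. The argument applies along any sequence of revealed values in $\mathcal E$, so the bound is uniform in them.

The loss for $h$ on the cell is $A_i^r\delta_i$ times the loss for a target that differs from $f$ by $O(\delta)$ in sup-norm. By Minkowski's inequality, this difference changes the $r$th root of the Bayes risk by $O(\delta)$.

*Summation.* Average over the revealed values and use Lemma 3. Write the sum over cells as an integral over $x$. Fatou's lemma and (17) show that the left side of (10) is at least

$$(P-\varepsilon)\big((1-\varepsilon)Q\big)^\kappa\Big(\int\underline v^s\Big)^{-\theta}\int_{\{\underline v\le v\}}\underline v^s .$$

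Let $\underline v$ converge boundedly and in measure to $(1-\varepsilon)\min(v,1/\varepsilon)$. Since $v\ge\inf h_0>0$, the measure of $\{\underline v>v\}$ tends to zero. Now let $\varepsilon\to0$ and use $s(1-\theta)=\alpha\kappa$. □

*Proof of Lemma 1* The function $\ell$ is bounded by $L^r$ and is Lipschitz on $L_2[0,L]$. Let $A$ be the sum of $L^r$ and its Lipschitz constant. The functions in $\mathcal K$ are uniformly bounded and have uniformly bounded variation, so $\mathcal K$ is totally bounded in $L_2$. Choose a finite-dimensional space $V$ of polynomials such that $A\|f-\Pi_Vf\|_2\le1/L$ on $\mathcal K$. This gives (a).

Take a Bayes rule for $\nu$, which may be chosen bounded. Its average risk under the loss $\ell$ is at most $B(\nu)/L$. Replacing $f$ by $\Pi_Vf$, both as the signal and as the target, changes this risk by at most $1/L$.

After the replacement, the part of the observation orthogonal to $V$ is independent noise. Fix it at a value that does not increase the risk. Bounded Lipschitz maps $V\to L_2[0,L]$ are dense in $L_1$ of the law of the remaining observation. So one such map $\phi$ satisfies $\int\varrho_\phi(\Pi_Vf)\,\nu(df)\le(B(\nu)+2)/L$.

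Whatever the map $\phi$, the function $\varrho_\phi$ is bounded by $L^r$ and is $A$-Lipschitz on $V$. By the Arzelà–Ascoli theorem, the risk functions of bounded Lipschitz maps contain a finite $1/L$-net in the uniform norm on the bounded set $\Pi_V\mathcal K$. The corresponding maps form $\Phi$, and (b) follows.

For (c), take a kernel $\mathcal H$ on $V$ with integral one and with a smooth compactly supported Fourier transform. Rescale it so that $\|\varrho_\phi*\mathcal H-\varrho_\phi\|_\infty\le1/L$ for all $\phi\in\Phi$. Multiplying its Fourier transform by $e^{|t|^2/2}$ gives the transform of a Schwartz function $\mathcal H_1$. Then $\Psi_\phi:=\varrho_\phi*\mathcal H_1$ is bounded and Lipschitz, and $\mathbb E\Psi_\phi(z+\gamma_V)=(\varrho_\phi*\mathcal H)(z)$. □

*Proof of Theorem 2* In view of Theorem 1, it suffices to prove the upper bound. All bounds below are uniform over $h\in\mathcal S_n$. Call an event *negligible* if its probability decreases faster than every power of $n$. Such events may be discarded, because the final loss is $O(n^r)$. By Jensen's inequality we may also omit the final averaging. By (14), $\|h^{(k)}\|_\infty\le C$ for $k<\alpha$, and $\|h^{(k)}\|_1\le C$ for $k\le\alpha$.

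*Reduction to a Poisson process.* By the Dvoretzky–Kiefer–Wolfowitz inequality, both $\tilde g$ and $\eta/(n-n_1)$ are uniformly within $n^{-1/3}$ of $g_h$, off a negligible event. In that case $m\le\eta$ on $[0,1]$ for large $n$. By Hoeffding's inequality, off another negligible event $\sigma_i^2=K\int_{I_i}v+O(1/\ln n)$ for all $i$. From now on we condition on the first $n_1$ observations, and assume that $\tilde g$ and the $\sigma_i$ obey these bounds.

Put the truncation and censoring times of the sampled subjects in the initial $\sigma$-field. The uncensored observations with $l>n_1$ form a counting process with intensity $\eta h$, so $N$ has intensity $\min(m,\eta)h$. For the purpose of the proof, add points with intensity $(m-\eta)_+h$, taken from an independent Poisson random measure. The sum has the deterministic intensity $mh$.

Watanabe's theorem states that a simple point process with a continuous deterministic compensator is Poisson (Brémaud 1981, Chap. II). No points are added when $m\le\eta$. Hence we may treat $N$ as a Poisson process with intensity $mh$.

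Fix $k\le\alpha$. The estimates (11) are now unbiased, and they are independent over disjoint intervals. The variance of (11) is $\int\varphi^2(t)\tilde v(\delta t)\,dt$, where $\tilde v:=h/(m\delta^{2k+1})$. One point of $N$ contributes at most $C\delta^k\|\varphi\|_\infty$.

Let $\sigma$ be the step function with values $\sigma_i$. The function $v$ is bounded above and below and has bounded variation. So $\sigma$ is bounded above and below, and

$$\|\tilde v-v\|_\infty+\|\sigma^2-v\|_1\le C/\ln n.\tag{18}$$

*The preliminary estimate.* At any point, the kernel $\varphi$ of $\Pi_j$ has $\|\varphi\|_2^2\le C2^j$ and $\|\varphi\|_\infty\le C2^j$. Since $2^{j/2}\delta^k\le1$ for $j\le J$, Bernstein's inequality gives the tail condition of Lemma 2. Also $\|F\|_\infty\le C2^{J/2}$ and $F^{(k)}(t)=h^{(k)}(\delta t)$. Thus Lemma 2 applies to $e:=\check F-F$ on each unit interval.

*Normal approximation.* For a cell $c$ of block $i$, put $f_c:=(F-\Pi F)/\sigma_i$ and $z_c:=\Pi_VF/\sigma_i$. We take the space $V$ of Lemma 1 to be orthogonal to the polynomials of degree less than $k$. This is possible in its proof because $\Pi$ vanishes on $\mathcal K$, and it is the choice used in the estimator. Then $z_c=\Pi_Vf_c$.

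Write $y_c=z_c+\xi_c$ and $\Gamma=\Gamma(k,L)$. Let $\epsilon_c$ be the mean of $|\tilde v-\sigma^2|$ over the part of $[0,1]$ corresponding to $c$. The covariance of $\xi_c$ is within $C\Gamma^C\epsilon_c$ of the identity, and its jumps are at most $C\Gamma^C\delta^k$.

Embed $\xi_c$ in a centered compound Poisson process $\xi_c(t)$, $0\le t\le1$, with $\xi_c(1)=\xi_c$. For a smooth function $\Theta$, differentiate $\mathbb E\Theta(\xi_c(t)+(1-t)^{1/2}\gamma_V)$ in $t$, with $\gamma_V$ independent of the process. Taylor's formula gives

$$|\mathbb E\Theta(\xi_c)-\mathbb E\Theta(\gamma_V)|\le C\Gamma^C(\epsilon_c+\delta^k)\big(\|\nabla^2\Theta\|_\infty+\|\nabla^3\Theta\|_\infty\big).$$

If $\Theta$ is only $\Gamma^2$-Lipschitz, smooth it with a Gaussian kernel of scale $(\ln n)^{-1/3}$. The bound becomes

$$C\Gamma^C\big((\ln n)^{-1/3}+(\ln n)^{2/3}(\epsilon_c+\delta^k)\big).$$

By (18) and $L\le\Gamma\le\ln\ln n$, the average of this bound over all cells is $o(1/L)$.

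*The selected rule.* Write $\operatorname{av}_i$ for the average over the cells of block $i$. Let $\varepsilon_i$ denote nonnegative numbers, which may change from line to line, such that $K^{-1}\sum_i\varepsilon_i\le C/L$.

Each block contains at least $n^{1/C}$ independent cells. Combine Hoeffding's inequality, the normal approximation and Lemma 1(c). Off a negligible event, for all $i$ and all $\phi\in\Phi$, both

$$\operatorname{av}_i\Psi_\phi(y_c)\qquad\text{and}\qquad\operatorname{av}_i\ell(\phi(y_c)-z_c)$$

are within $\varepsilon_i$ of $\operatorname{av}_i\varrho_\phi(z_c)$. By the choice of $\phi_i$,

$$\operatorname{av}_i\ell(\phi_i(y_c)-z_c)\le\min_{\phi\in\Phi}\operatorname{av}_i\varrho_\phi(z_c)+\varepsilon_i .$$

By Markov's inequality, the overall proportion of cells with $f_c\notin\mathcal K$ is at most $CL^{-r-1}$. Since $\ell\le L^r$, their contribution is absorbed in $\varepsilon_i$. To the other cells apply Lemma 1(a) and (b).

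Let $\nu_i$ be the empirical distribution of all the $f_c$ in block $i$. We have $\nu_i(\mathcal K)B(\nu_i(\cdot\mid\mathcal K))\le B(\nu_i)$, and therefore

$$\operatorname{av}_i\ell(\phi_i(y_c)-f_c)\le B(\nu_i)/L+\varepsilon_i .\tag{19}$$

The error in estimating $\Pi F$ has $k$ orthonormal coefficients with bounded moments, and the corresponding basis functions are $O(L^{-1/2})$. After division by $\sigma_i$, its expected loss $\ell$ is $O(L^{-r/2})$. By Hoeffding's inequality, its average loss is $O(L^{-r/2}+L^{-1})$ off a negligible event.

Where $|e|\le\sigma_iL/2$, the interval in Step 3 contains $F$, so $|\bar F-F|\le\min(|\tilde F-F|,\sigma_iL)$. Elsewhere $|\bar F-F|\le2|e|$. Minkowski's inequality and (19) now give, off a negligible event and for any fixed $r'>r$,

$$\frac{\|\hat h_k-h\|_r}{\delta^k}\le\Big(\frac1K\sum_i\frac{\sigma_i^rB(\nu_i)}L\Big)^{1/r}+CL^{-1/(2r)}+C\Big(L^{r-r'}\,\delta\!\int_0^{1/\delta}|e|^{r'}\Big)^{1/r}.\tag{20}$$

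*The case $k=\alpha$.* Choose $r'$ with $r<r'<(2\alpha+1)p$. Lemma 2 and $\|h^{(\alpha)}\|_p\le C$ give $\mathbb E\,\delta\int|e|^{r'}\le C$. So the last term of (20) tends to zero in $L_r(\mathbb P)$.

Let $\mu_i$ be the mean of $h_0^{(\alpha)}$ over $I_i$. Let $u$ be the step function with values $u_i:=K^{1/p}\|h^{(\alpha)}-\mu_i\|_{L_p(I_i)}$. By the assumption on the anchor, its block means converge to $h_0^{(\alpha)}$ in $L_p$. Thus $\|u\|_p\le Q+o(1)$.

Subtracting the fixed function $\mu_it^\alpha/(\alpha!\,\sigma_i)$ from every $f_c$ in the block does not change $B(\nu_i)$. It produces a prior with $[f^{(\alpha)}]=u_i/\sigma_i$. For fixed $\varepsilon>0$, (15) and Proposition 1 give, uniformly in $i$,

$$\sigma_i^rB(\nu_i)/L\le\sigma_i^r\,\beta\big(L,(u_i+\varepsilon)/\sigma_i\big)=(P+o(1))(u_i+\varepsilon)^\kappa\sigma_i^{2\alpha\kappa}.$$

By Hölder's inequality and (18),

$$\int_0^1(u+\varepsilon)^\kappa\sigma^{2\alpha\kappa}\le\|u+\varepsilon\|_p^\kappa\Big(\int_0^1\sigma^{2s}\Big)^{1-\theta}\le(Q+\varepsilon)^\kappa d^{\alpha\kappa}+o(1).$$

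Recall that $\delta^{\alpha r}\le n^{-\alpha\kappa}$ and that $\varepsilon$ is arbitrary. Hence the expectation of $\|\hat h_\alpha-h\|_r^r$, taken off a negligible event, is at most the right side of (13).

*The case $k<\alpha$.* Now $h^{(k)}$ is bounded and has bounded variation. Let $\mu_i$ be its mean over $I_i$, so that $\sum_i\int_{I_i}|h^{(k)}-\mu_i|^r\le C/K$. Bound $B(\nu_i)$ by the risk of the constant rule $\mu_i(t^k-\Pi t^k)/(k!\,\sigma_i)$. By (14), the $r$th power of the first term of (20) is at most $CL^{kr}/K=O(1/L)$.

Lemma 2 with $p=\infty$ shows that the integrals of $|e|^{r+1}$ over the unit intervals have bounded moments of every order. They are independent, and there are $1/\delta$ of them. By the Marcinkiewicz–Zygmund inequality, $\delta\int|e|^{r+1}\le C$ off a negligible event.

Taking $r'=r+1$ in (20), we obtain for large $n$, off a negligible event,

$$\|\hat h_k-h\|_r\le C\delta_k^kL_k^{-1/(2r)}\le\rho_k,\qquad k<\alpha.\tag{21}$$

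*Conclusion.* By construction, $\|\tilde h_\alpha-h\|_r\le\|\hat h_\alpha-h\|_r+2\rho_\alpha$. Suppose that (21) holds and that Step 4 replaces $\tilde h_{k+1}$ by $\hat h_k$ for some $k<\alpha$. Then

$$\|\tilde h_{k+1}-h\|_r>2\rho_k-\rho_k\ge\|\hat h_k-h\|_r,$$

so the replacement reduces the error. Hence $\|\tilde h_1-h\|_r\le\|\hat h_\alpha-h\|_r+2\rho_\alpha$ off a negligible event.

For large $n$, truncation to $[0,n]$ does not increase the error. Since $\rho_\alpha^r=o(n^{-\alpha\kappa})$, Minkowski's inequality proves (13). □
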